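\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newcommand{\alg}{\textsc{BoxUP}\xspace}
\newcommand{\halg}{\textsc{Hedge}-\textsc{BoxUP}\xspace}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title{Universal Portfolios under a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online portfolio algorithm of Luo, Wei and Zheng moves slowly: between restarts, its log-barrier lets each weight change by at most a factor $e^{\pm\eps}$ per round. With $N$ assets and $T$ rounds, this barrier adds a term of order $(N/\eps)\ln T$ to the regret. We ask how much of that term is the price of moving slowly, and determine the answer up to absolute constants. For small $\eps$ and all $T\ge N/\eps$, the minimax regret under the speed limit is
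\[
\frac{N-1}{2}\ln\frac TN+\Theta\Big(\frac N\eps\ln^2M\Big),\qquad M=\min\Big\{\frac1\eps,\ 2+\ln\frac{\eps T}{N}\Big\},
\]
with no assumption on the market. The price therefore grows like $(\ln\ln T)^2$ and then stops growing, and any fixed speed limit is compatible with the optimal coefficient of $\ln T$. For two assets we also find the exact constant, and show that no choice of prior in Cover's algorithm comes close. The main tool is a negative regret term that accumulates over rounds and leaves the coefficient $\frac{N-1}2$ intact.
\end{abstract}

\section{Introduction}

In online portfolio selection~\cite{cover91}, a learner divides her wealth among $N$ assets in each of $T$ rounds, and competes with the best constant-rebalanced portfolio (CRP) on an arbitrary sequence of returns. For $T\ge N$ the minimax regret is $\rho+\order(N)$~\cite{co96,oc98}, where
\[
\rho=\frac{N-1}{2}\ln\frac TN .
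\]
Cover's Universal Portfolio with the Dirichlet$(\frac12)$ prior attains this value. It also reacts abruptly: a single round can nearly triple the weight of an asset.

The algorithm \textsc{Ada-BARRONS} of Luo, Wei and Zheng~\cite{lwz} behaves very differently. It uses a log-barrier with a large coefficient $1/\eta$, and between restarts every weight changes by a factor $1\pm\order(\eta)$ per round.\footnote{Lemma~9 of \cite{lwz} states $1\pm\order(\sqrt\eta)$. Combining it with the local-norm inequality in the proof of their Lemma~7 gives $1\pm\order(\eta)$.} Their restart argument needs this stability. The same barrier produces the dominant term $N\ln T/\eta$ of their regret bound. Later algorithms improved the regret and the running time~\cite{mr22,zak22,jog22,jss26}, and all of them still pay $N\ln T$ times the coefficient of their barrier. Those that reach regret $\order(N\ln T)$ take this coefficient to be a constant~\cite{jog22,jss26}.

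These bounds suggest that slowing a portfolio down by a factor $1/\eps$ multiplies its regret by $1/\eps$. Is that so? Call an algorithm \emph{$\eps$-stable} if on every market its portfolios satisfy
\[
e^{-\eps}x_{t,i}\le x_{t+1,i}\le e^{\eps}x_{t,i}\qquad\text{for all $t$ and $i$}.
\]
For an investor this limits how quickly any target weight may be scaled up or down. In data compression it says that no code length changes by more than $\eps$ in one step. Let $V_\eps$ be the minimax regret of $\eps$-stable algorithms, and $V_\infty$ the unconstrained minimax regret. Other restrictions on movement have been studied, including transaction costs~\cite{bk99}, additive ramp constraints with lookahead~\cite{blw15}, and switching budgets~\cite{cylk20}. We know of no earlier study of $V_\eps$, and of no upper bound better than the order $(N/\eps)\ln T$ that a heavy barrier gives.

In this work we show that the two costs add rather than multiply.

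\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that for all $N\ge2$, $0<\eps\le\eps_0$ and $T\ge N/\eps$,
\[
V_\eps-V_\infty=\Theta\Big(\frac N\eps\ln^2M\Big),\qquad\text{where}\quad M=\min\Big\{\frac1\eps,\ 2+\ln\frac{\eps T}N\Big\}.
\]
For $N=2$, the difference is $(\frac12+o(1))\,\eps^{-1}\ln^2M$ as $M\to\infty$.
\end{theorem}

At $T=N/\eps$ the regret is still linear in $T$, so the theorem covers the horizons on which learning is possible. Two consequences stand out. First, the price of a fixed speed limit is bounded in $T$. One $\eps$-stable algorithm, which does not know the horizon, has regret $\rho+\order(\frac N\eps\ln^2\frac1\eps)$ for every $T\ge N$. Second, for $T\ge N^2$, regret $\order(N\ln T)$ is attainable exactly when $\eps=\Omega((\ln\ln T)^2/\ln T)$. Table~\ref{tab:cmp} compares the bounds. Our results concern regret only, and our algorithm takes time exponential in $N$.

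\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The price of $\eps$-stability. Note that $M\le 1/\eps$ and $M=\order(\ln T)$.}
\label{tab:cmp}
\begin{tabular}{|c|c|}
\hline
Method & Added regret\\ \hline
Log-barrier with coefficient $\Theta(1/\eps)$, as in \cite{lwz} & $\order(\frac N\eps\ln T)$\\ \hline
Universal Portfolio with any prior, $N=2$ (Proposition~\ref{prop:prior}) & $\Omega(\frac1\eps\ln(\eps T))$\\ \hline
\halg (\textbf{this work}) & $\order(\frac N\eps\ln^2M)$\\ \hline
Any algorithm (\textbf{this work}) & $\Omega(\frac N\eps\ln^2M)$\\ \hline
\end{tabular}
\end{table}

The algorithm runs a Universal Portfolio on each of many small boxes and combines them by Hedge~\cite{fs97} with clipped gains. The clipping error is cancelled by a negative regret term. Cancellation by negative regret is the idea of \cite{corral,lwz}, but their term is a maximum over rounds and we need a sum. A surrogate loss in the comparator's return ratio gives such a sum. Jouanne, Santoni and Scullin~\cite{jss26} use a surrogate of this kind, with a much larger coefficient of $\ln T$. Our new ingredient is a posterior that is tempered across boxes but not within them, which yields the sum and keeps the coefficient $\frac{N-1}2$. We also draw on the aggregation of local strategies in \cite{cbl01}, the log-concavity of Cover's posterior exploited in \cite{kv02}, and the reweighting of Jeffreys' prior near the boundary in \cite{xb00}.

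\subsection{Notation and Setup}

In round $t$ the learner picks $x_t$ in the simplex $\Delta_N$ and then sees $r_t\in\mathbb{R}_+^N\setminus\{0\}$. The regret of the sequence $x=(x_t)$ against a CRP $v$ is
\[
\Reg^x(v)=\sum_{t=1}^T\ln\frac{\inner{v,r_t}}{\inner{x_t,r_t}} .
\]
It suffices to consider deterministic algorithms. If every run of a randomized algorithm is $\eps$-stable, then so is its expected portfolio, whose loss on a fixed market is no larger by Jensen's inequality. All implicit constants are absolute, inequalities between vectors are coordinatewise, and $\ln_+=\max\{\ln,0\}$. Define
\[
\Gamma_t(v)=\sum_{s<t}\ln\inner{v,r_s},\qquad \Psi(v)=\sum_{i=1}^N\ln\frac1{Nv_i}.
\]
The barrier $\Psi$ is nonnegative on positive vectors with $\|v\|_1\le1$.

For a parameter $b\ge1$, the letter $u$ always denotes the \emph{regularized leader}, that is, the maximizer of $\Gamma_{T+1}-b\Psi$ on $\Delta_N$. Its optimality condition reads
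\begin{equation}\label{eq:kkt}
\sum_{t=1}^T\frac{r_{t,i}}{\inner{u,r_t}}+\frac b{u_i}=T+bN\qquad\text{for all }i,
\end{equation}
where the multiplier is found by multiplying by $u_i$ and summing. For $v\in\Delta_N$, concavity then gives $\Gamma_{T+1}(v)-\Gamma_{T+1}(u)\le\inner{\nabla\Gamma_{T+1}(u),v-u}\le bN$. Also $u_i\ge b/(T+bN)$. Hence
\begin{equation}\label{eq:leader}
\max_{v\in\Delta_N}\Reg^x(v)\le\Reg^x(u)+bN,\qquad \Psi(u)\le N\ln\Big(1+\frac T{bN}\Big).
\end{equation}

\section{Box-Tempered Universal Portfolio}

Consider first a \emph{horse race}, in which every $r_t$ is a standard basis vector. The Dirichlet$(\frac12)$ portfolio is then the Krichevsky--Trofimov (KT) rule~\cite{kt81}, which gives a horse with $j$ wins a weight proportional to $j+\frac12$. Replacing this by $\min\{j+\frac12,\frac12e^{\eps j}\}$ slows the rule down. Each horse lags for about $\frac1\eps\ln\frac1\eps$ wins, at a cost of order $\ln\frac1\eps$ per win, and never lags again. A general market has no win counts, and an asset can be driven down and revived many times. The usual reduction to horse races~\cite{co96} reweights hidden sequences of winners by their returns, and gives no control over stability.

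We start instead by localizing. Let $\cC=\{c\in\mathbb{R}^N_{>0}:\frac12<\|c\|_1<1\}$, and for $c\in\cC$ define the box
\[
B(c)=\{v\in\Delta_N: c\le v\le 2c\}.
\]
Let $\lambda$ be the uniform probability measure on $\Delta_N$. For a concave function $F$ put
\[
Z_F(c)=\int_{B(c)}e^{F(v)-b\Psi(v)}\,\lambda(dv).
\]
Let $\nu_{F,c}$ be the probability measure on $B(c)$ with density proportional to this integrand, and let $m_F(c)$ be its mean. The \emph{local portfolio} of the box is
\[
v_t(c)=m_{\Gamma_t}(c).
\]
We say that $c$ \emph{covers} $u$ if $0.6u\le c\le0.8u$. Such a vector belongs to $\cC$.

\begin{lemma}\label{lem:local}
Every local portfolio is $(4/b)$-stable. If $T\ge N$ and $c$ covers $u$, then
\[
\Reg^{v(c)}(u)\le\rho-\tfrac12\Psi(u)+\order(bN).
\]
\end{lemma}

The barrier varies by only $\order(bN)$ on a box, so a learner who knew the right box would pay an additive price for stability. It remains to find that box slowly. For this we need an algorithm whose regret bound drops whenever $u$ earns much more than the algorithm in some round. Define
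\[
h(w)=(w-1-\ln w)\,\mathbf 1\{w\ge1\},\qquad \phi(z)=\ln z+h(z/32).
\]
The function $h$ is convex and nonnegative. The function $\phi$ equals $\ln z$ up to $32$ and follows the tangent line afterwards, so it is increasing and concave.

\begin{algorithm}[t]
\caption{Box-Tempered Universal Portfolio (\alg)}\label{alg:base}
\textbf{Input}: $b\ge2$\\
\textbf{Initialize}: $F_1=0$\\
\For{$t=1,2,\dots$}{
Let $P_t$ be the distribution on $\cC$ with Lebesgue density proportional to $Z_{F_t}(c)^{1/b}$.\\
Play $y_t=\E_{c\sim P_t}[m_{F_t}(c)]$ and observe $r_t$.\\
Set $\zeta_t(v)=\inner{v,r_t}/\inner{y_t,r_t}$ and $F_{t+1}(v)=F_t(v)+\phi(\zeta_t(v))$.
}
\end{algorithm}

If Cover's algorithm used $\phi$ in place of $\ln$, the extra reward would increase the total mass of its posterior. Algorithm~\ref{alg:base} compensates by raising the mass of each box to the power $1/b$. This gains whenever different boxes have different returns, and log-concavity makes the gain exceed the extra reward. Within a box nothing is tempered, which preserves the term $\rho$.

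\begin{theorem}\label{thm:base}
There is an absolute constant $K\ge6$ such that for $b\ge2K$, \alg is $(K/b)$-stable and for every $T\ge N$ satisfies
\[
\Reg^y(u)\le\rho+3b\Psi(u)+\order(bN)-\sum_{t=1}^Th\Big(\frac{\inner{u,r_t}}{32\inner{y_t,r_t}}\Big).
\]
\end{theorem}

The term $3b\Psi(u)$ can be of order $bN\ln T$, which is the product we want to avoid. We will therefore invest only a small fraction of the wealth in \alg. Since $h$ grows linearly, a small multiple of it still dominates a logarithm.

\section{\halg}

Algorithm~\ref{alg:main} invests a fraction $\alpha$ in \alg. It spreads the rest over the local portfolios of the grid
\[
\cG=\{c\in\cC: Nc_i\text{ is an integer power of }4/3\text{ for all }i\},
\]
which always contains a vector covering $u$. Clipping the gains keeps the weights of Hedge stable.

\begin{algorithm}[t]
\caption{\halg}\label{alg:main}
\textbf{Input}: $b\ge2K$, $0<\alpha\le\frac12$\\
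\textbf{Define}: $L=\ln(128/\alpha^2)$, $\eta=1/(bL)$, $a=\alpha/L$\\
\textbf{Initialize}: $Q_1(c)\propto e^{-a\Psi(c)}$ for $c\in\cG$\\
\For{$t=1,2,\dots$}{
Get $y_t$ from \alg with parameter $b$, and let $\bar v_t=\sum_cQ_t(c)v_t(c)$.\\
Play $x_t=(1-\alpha)\bar v_t+\alpha y_t$ and observe $r_t$.\\
Set $z_t(v)=\inner{v,r_t}/\inner{x_t,r_t}$, and let $g_t(c)$ be $\ln z_t(v_t(c))$ clipped to $[-L,L]$.\\
Set $Q_{t+1}(c)\propto Q_t(c)e^{\eta g_t(c)}$.
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\halg is $(K/b)$-stable, and for every $T\ge N$,
\[
\max_{v\in\Delta_N}\Reg^x(v)\le\rho+\Big(4\alpha b-\frac14\Big)\Psi(u)+\order\Big(bN\ln^2\frac1\alpha\Big).
\]
\end{theorem}

\begin{proof}
Since $|\eta g_t|\le1/b$, each $Q_t(c)$ changes by a factor in $[e^{-2/b},e^{2/b}]$. By Lemma~\ref{lem:local} and Theorem~\ref{thm:base}, $x_t$ is a sum of vectors that are each $(K/b)$-stable. This proves stability.

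Fix $c\in\cG$ covering $u$. We first bound its prior weight. Every $c'\in\cG$ has $\sum_iNc'_i\le N$, so
\[
\sum_{c'\in\cG}\prod_i(Nc'_i)^a\le e^N\Big(\sum_{k\in\mathbb Z}(4/3)^{ak}e^{-(4/3)^k}\Big)^N\le\big(\order(1/a)\big)^N .
\]
Together with $\Psi(c)\le\Psi(u)+N$ and $\ln(1/a)=\order(L)$, this gives
\begin{equation}\label{eq:prior}
\Pi:=\frac1\eta\ln\frac1{Q_1(c)}\le\alpha b\Psi(u)+\order(bNL^2).
\end{equation}

Next, for $0<\eta\le\frac12$ and $z>0$ we have
\begin{equation}\label{eq:clip}
e^{\eta g}\le1+\eta(z-1)\qquad\text{whenever }g\le\max\{\ln z,-2\},
\end{equation}
because $z^\eta\le1+\eta(z-1)$ and $e^{-2\eta}\le1-\eta$. Thus $\ln\E_{Q_t}e^{\eta g_t}\le\eta(z_t(\bar v_t)-1)$. The identity $z_t(x_t)=1$ gives $(1-\alpha)(z_t(\bar v_t)-1)=\alpha(1-z_t(y_t))\le-\alpha\ln z_t(y_t)$. Expanding $Q_{T+1}(c)\le1$, we obtain
\begin{equation}\label{eq:hedge}
(1-\alpha)\sum_tg_t(c)+\alpha\sum_t\ln z_t(y_t)\le(1-\alpha)\Pi .
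\end{equation}

We now bound the clipping error. Let $w_t=\zeta_t(u)/32$. From $v_t(c)\le2u$ and $x_t\ge\alpha y_t$ we get $z_t(v_t(c))\le64w_t/\alpha$, and so
\begin{equation}\label{eq:cancel}
\ln z_t(v_t(c))-g_t(c)\le\ln_+\frac{\alpha w_t}2\le\alpha h(w_t).
\end{equation}
For the last step, the middle term vanishes unless $w_t\ge2/\alpha\ge4$. In that case it is at most $\alpha w_t/(2e)$, while $h(w_t)\ge w_t/4$.

Finally, $\sum_t\ln z_t(v_t(c))=\Reg^x(u)-\Reg^{v(c)}(u)$ and $\sum_t\ln z_t(y_t)=\Reg^x(u)-\Reg^y(u)$. Substituting these and \eqref{eq:cancel} into \eqref{eq:hedge} yields
\[
\Reg^x(u)\le(1-\alpha)\Reg^{v(c)}(u)+\Pi+\alpha\Big(\Reg^y(u)+\sum_th(w_t)\Big).
\]
The last sum is exactly the negative term of Theorem~\ref{thm:base}. That theorem, Lemma~\ref{lem:local}, \eqref{eq:prior} and \eqref{eq:leader} complete the proof.
\end{proof}

Given $\eps\le\frac12$, take $b=K/\eps$. The choice $\alpha=1/(16b)$ removes $\Psi(u)$ and gives regret $\rho+\order(\frac N\eps\ln^2\frac1\eps)$ for all $T\ge N$ simultaneously. If $T\ge N/\eps$ is known, we may instead take $1/\alpha=2+\ln(\eps T/N)$, for which $\alpha\Psi(u)\le N$ by \eqref{eq:leader}. The better of the two choices gives
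\begin{equation}\label{eq:upper}
V_\eps\le\rho+\order\Big(\frac N\eps\ln^2M\Big).
\end{equation}

\paragraph{Computational complexity.}
For a known horizon one can discard every box with some $c_i<0.6b/(T+bN)$, since it cannot cover $u$. This leaves $(\order(\ln T))^N$ boxes. \alg and the local portfolios involve only log-concave integrals, but we do not know how to avoid enumerating the boxes.

\section{Lower Bound}

The lower bound holds already for horse races, and thus for sequential probability assignment. A learner who keeps much weight on a horse that has never won pays for it in every round. If she lets the weight fall, the horse starts a winning streak and she cannot follow quickly enough.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\eps\le\frac12$ and $T\ge N/\eps$. Then $V_\eps\ge N/(16\eps)$. If $M$ exceeds an absolute constant, then with $\ell=\ln M$,
\[
V_\eps\ge\rho+\frac{N-1}{2\eps}\big(\ell^2-\order(\ell\ln\ell)\big).
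\]
\end{theorem}

\begin{proof}
We may assume that all weights are positive, since otherwise the regret is infinite.

For the first claim let $m=\lfloor N/2\rfloor$ and $k=\lceil1/\eps\rceil$, so that $mk\le T$. In each of $m$ blocks of $k$ rounds, the horse with the smallest weight at the start of the block wins throughout. The learner loses at least $k(\ln N-\eps(k-1)/2)\ge k(\ln N-\frac12)$ per block. The average $v$ of the $m$ winning vertices loses at most $k\ln m$ per block. In each later round, let a horse with $v_i\ge x_{t,i}$ win. Then $\Reg^x(v)\ge mk(\ln2-\frac12)\ge N/(16\eps)$.

For the second claim we compare the learner with the KT rule
\[
q_{t,i}=\frac{n_{t,i}+1/2}{t-1+N/2},
\]
where $n_{t,i}$ counts the wins of horse $i$ before round $t$. Let $I_t$ be the winner of round $t$, let $n_i=n_{T+1,i}$, and put $d=\frac{N-1}2$. Stirling's formula gives $\prod_{j=0}^{n-1}(j+\frac12)\le\sqrt2\,(n/e)^n$. Concavity of the logarithm gives
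\[
\prod_{t=1}^T(t-1+N/2)\ge\exp\int_0^T\ln(s+d)\,ds\ge(T/e)^T(T/d)^d .
\]
Hence $\prod_tq_{t,I_t}\le2^{N/2}(d/T)^d\prod_i(n_i/T)^{n_i}$. The last product is the wealth of the best CRP, so on every horse race
\begin{equation}\label{eq:kt}
\max_v\Reg^x(v)\ge\rho-1+J,\qquad J:=\sum_{t=1}^T\ln\frac{q_{t,I_t}}{x_{t,I_t}} .
\end{equation}

Now set $k=\lceil\ell/\eps\rceil$ and $A=1+2\ell^2/(\eps M)$. For large $M$ we have $A\le3\ell^2/(\eps M)$, because $\eps M\le1$. We also have $T/(3Nk)\ge e^{M-2}/(6\ell)\ge e^{M/2}$. Call a horse \emph{dormant} until its first win. Horse $1$ wins the first $k$ rounds. In each later round $t\le T-k$ whose winner is not yet fixed, the adversary acts as follows.
\begin{itemize}
\item If some dormant horse has $x_{t,i}\le Aq_{t,i}$, one such horse wins rounds $t,\dots,t+k-1$. We call this a \emph{streak}.
\item Otherwise the round is \emph{quiet}, and a non-dormant horse with the largest $q_{t,i}/x_{t,i}$ wins.
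\end{itemize}
In the remaining rounds a horse with $q_{t,i}\ge x_{t,i}$ wins. These last rounds contribute a nonnegative amount to $J$. The first $k$ rounds contribute at least $-k\ln N\ge-k(N-1)$.

Consider a streak of horse $i$ starting at $t>k$. For $0\le j<k$ we have $q_{t+j,i}\ge(j+\frac12)q_{t,i}$, since the denominator at most doubles. Stability gives $x_{t+j,i}\le Ae^{\eps j}q_{t,i}$. The streak therefore contributes at least
\begin{equation}\label{eq:streak}
\sum_{j=0}^{k-1}\Big(\ln\frac{j+1/2}A-\eps j\Big)\ge k\Big(\ln\frac k{eA}-\frac\ell2\Big)\ge k\Big(\frac\ell2-\ln(3e\ell)\Big).
\end{equation}

A quiet round with dormant set $D$ contributes at least
\[
\ln\frac{1-\sum_{i\in D}q_{t,i}}{1-\sum_{i\in D}x_{t,i}}\ge\sum_{i\in D}(x_{t,i}-q_{t,i})\ge\sum_{i\in D}\frac{A-1}{2(t-1)+N}.
\]
A horse $i\ge2$ without a streak is dormant in every quiet round, and at most $Nk$ of the first $T-k$ rounds are not quiet. The terms belonging to such a horse thus add up to at least
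\begin{equation}\label{eq:quiet}
(A-1)\int_{Nk}^{T-k}\frac{ds}{2s+N}\ge\frac{A-1}2\ln\frac T{3Nk}\ge\frac{\ell^2}{2\eps}.
\end{equation}
Each of the horses $2,\dots,N$ supplies either \eqref{eq:streak} or \eqref{eq:quiet}. The claim follows from \eqref{eq:kt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Against any learner the adversary can keep $J\ge0$, so $V_\infty\ge\rho-1$. Theorem~\ref{thm:upper} with $b=2K$ and $\alpha=1/(16b)$ gives $V_\infty\le\rho+\order(N)$. The upper bound now follows from \eqref{eq:upper}.

The second claim of Theorem~\ref{thm:lower} gives the lower bound when $M\ge M_0$, for an absolute constant $M_0$. If $M<M_0$ and $\eps<1/M_0$, then $T/N\le e^{M_0}/\eps$. In this case $V_\infty=\order(N\ln\frac1\eps)\le N/(32\eps)$ for small $\eps_0$, and the first claim applies. For $N=2$, Theorem~\ref{thm:lower} gives the constant $\frac12$, and Appendix~\ref{app:two} matches it.
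\end{proof}

\section{Detailed Analysis}

It remains to prove Lemma~\ref{lem:local} and Theorem~\ref{thm:base}. We use three classical facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions and linear images of log-concave distributions are log-concave~\cite{prekopa}.
\item[(F2)] If a probability density on a convex subset of a Euclidean space has the form $e^{-U}$ with $U$ $\sigma$-strongly convex, then $\Var f\le\sigma^{-1}\E\|\nabla f\|_2^2$ for every $C^1$ function $f$~\cite{bl76}.
\item[(F3)] Let $X\ge0$ have a log-concave density. Then $\Pr(X>s+s')\le\Pr(X>s)\Pr(X>s')$ for $s,s'\ge0$. Moreover $\E f(X)\le\E f(Y)$ for every convex $f$, where $Y$ is exponential with the same mean as $X$~\cite{bp75,ss07}.
\end{enumerate}

\paragraph{Analysis of the local portfolios}
The first lemma controls movement within a box, and the second controls its mass.

\begin{lemma}\label{lem:cov}
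Let $F$ be concave, $v\sim\nu_{F,c}$, and $z=\inner{v,r}$ with $r\in\mathbb{R}_+^N\setminus\{0\}$. For every $g\in C^1(0,\infty)$,
\[
|\Cov(v_i,g(z))|\le\frac{4c_i}b\,\sup_{B(c)}|zg'(z)| .
\]
\end{lemma}
\begin{proof}
In the coordinates $v_j/c_j\in[1,2]$, the function $b\Psi-F$ is $(b/4)$-strongly convex. The gradient of $v_i$ has norm $c_i$, and that of $g(z)$ has norm $|g'(z)|(\sum_jc_j^2r_j^2)^{1/2}\le|zg'(z)|$. Restricting to the hyperplane that contains $B(c)$ does not increase these norms. Apply (F2) and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $T\ge N$, let $c$ cover $u$, and let $F$ be a concave function such that $F-\Gamma_{T+1}$ is convex. Then
\[
\ln Z_F(c)\ge F(u)-\rho-(b+\tfrac12)\Psi(u)-\order(bN),\qquad
\ln Z_0(c)\le-(b+1)\Psi(u)+\order(bN).
\]
\end{lemma}
\begin{proof}
On $B(c)$ we have $0.6u\le v\le1.6u$, so $|\Psi(v)-\Psi(u)|\le N$. Choose $j$ with $u_j\ge1/N$. In the coordinates $(v_i)_{i\ne j}$ the measure $\lambda$ has density $(N-1)!$. Hence $\lambda(B(c))\le\prod_{i\ne j}(Nu_i)\le e^{-\Psi(u)}$, which gives the second bound.

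For the first bound, put $S=T+bN$ and $\delta_i=\frac1{10}\sqrt{u_i/S}$. By \eqref{eq:kkt}, $u_i\ge1/S$ and so $\delta_i\le u_i/10$. Let $w_j=0$, let the other $w_i$ be independent and uniform on $[-\delta_i,\delta_i]$, and set
\[
v=u+w-\Big(\sum_iw_i\Big)u .
\]
Then $\E v=u$, $v\in\Delta_N$ and $0.8u\le v\le1.2u$. Thus $v$ is uniform on a set $R\subseteq B(c)$. The map $(w_i)_{i\ne j}\mapsto(v_i)_{i\ne j}$ has determinant $1-\sum_{i\ne j}u_i=u_j$. Using $(N-1)!\ge N^{N-1}e^{-N}$, we get
\begin{align*}
\ln\lambda(R)=\ln\Big((N-1)!\,u_j\prod_{i\ne j}2\delta_i\Big)
&\ge-\frac{N-1}2\ln\frac SN-\frac12\Psi(u)-\order(N)\\
&\ge-\rho-\frac12\Psi(u)-\order(bN),
\end{align*}
where the last step uses $S\le(1+b)T$.

Let $s_{t,i}=r_{t,i}/\inner{u,r_t}$, so that $\sum_iu_is_{t,i}=1$. The variable
\[
\xi_t=\frac{\inner{v,r_t}}{\inner{u,r_t}}-1=\sum_iw_i(s_{t,i}-1)
\]
has mean zero and satisfies $|\xi_t|\le\frac15$. Moreover,
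\[
\E\xi_t^2\le\frac1S\sum_iu_i(s_{t,i}-1)^2\le\frac1S\sum_iu_is_{t,i}^2\le\frac1S\sum_is_{t,i}.
\]
By \eqref{eq:kkt}, $\sum_t\E\xi_t^2\le N$. Since $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$, we have $\E\Gamma_{T+1}(v)\ge\Gamma_{T+1}(u)-N$. Jensen's inequality for $F-\Gamma_{T+1}$ then gives $\E F(v)\ge F(u)-N$. A second use of Jensen's inequality gives $\ln Z_F(c)\ge\ln\lambda(R)+\E[F(v)-b\Psi(v)]$, and the first bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Interpolate between rounds by $F=\Gamma_t+s\ln\inner{\cdot,r_t}$ for $s\in[0,1]$. The derivative in $s$ of $m_F(c)_i$ is $\Cov(v_i,\ln\inner{v,r_t})$. By Lemma~\ref{lem:cov} its absolute value is at most $4c_i/b\le(4/b)\,m_F(c)_i$, which proves stability. Next, $\inner{v_t(c),r_t}=Z_{\Gamma_{t+1}}(c)/Z_{\Gamma_t}(c)$, so the final wealth is $Z_{\Gamma_{T+1}}(c)/Z_0(c)$. Apply Lemma~\ref{lem:mass}.
\end{proof}

\paragraph{Analysis of \alg}
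The set $\{(c,v):c\le v\le2c\}$ is convex. By (F1), $Z_F$ and hence $Z_F^{1/b}$ are log-concave in $c$ for every concave $F$. So (F3) applies to every nonzero nonnegative linear form in $c$ under the density proportional to $Z_F^{1/b}$. This is why \alg uses a continuum of boxes. The key step is that its total mass cannot grow.

\begin{lemma}\label{lem:potential}
For $b\ge2$, the quantity $W_t=\int_\cC Z_{F_t}(c)^{1/b}dc$ is nonincreasing in $t$.
\end{lemma}
\begin{proof}
Let $c\sim P_t$, and write $\E_c$ for expectation over $v\sim\nu_{F_t,c}$. Put
\[
X=\zeta_t(c),\qquad\mu=\E_c\zeta_t(v),\qquad\Lambda=\E_ce^{\phi(\zeta_t(v))}.
\]
Then $W_{t+1}/W_t=\E\Lambda^{1/b}\le(\E\sqrt\Lambda)^{2/b}$. On $B(c)$ we have $X\le\zeta_t(v)\le2X$, and therefore $\E X\le\E\mu=\zeta_t(y_t)=1$.

If $X\le16$, then $\Lambda=\mu$. If $X>16$, then $\Lambda\le e^{\phi(2X)}=32e^{(X-16)/16}$. In both cases
\[
\sqrt\Lambda\le\sqrt\mu+6e^{(X-16)/2}\,\mathbf 1\{X>4\}.
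\]
Let $p=\Pr(X>4)$. Since $\mu\ge X$,
\[
\E\sqrt\mu=1-\tfrac12\E(\sqrt\mu-1)^2\le1-p/2 .
\]
By (F3), the law of $X-4$ given $X>4$ is stochastically dominated by that of $X$, and $\E e^{X/2}\le2$. Hence $\E\sqrt\Lambda\le1-p/2+12e^{-6}p\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
\emph{Regret.} Since $Z_0\le1$, we have $W_1\le\mathrm{vol}(\cC)\le1/N!\le(e/N)^N$. The vectors covering $u$ form a set of volume $\prod_i(u_i/5)=(5N)^{-N}e^{-\Psi(u)}$. Up to a constant, $F_{T+1}-\Gamma_{T+1}$ equals $\sum_th(\zeta_t(\cdot)/32)$, which is convex. Lemmas~\ref{lem:potential} and~\ref{lem:mass} now give
\[
0\ge b\ln\frac{W_{T+1}}{W_1}\ge F_{T+1}(u)-\rho-(2b+\tfrac12)\Psi(u)-\order(bN).
\]
The bound follows because $F_{T+1}(u)=\Reg^y(u)+\sum_th(\zeta_t(u)/32)$.

\emph{Stability.} Fix $t$ and write $f=\phi\circ\zeta_t$. For $s\in[0,1]$ let $F=F_t+sf$, which is concave. Draw $c$ with density proportional to $Z_F^{1/b}$, and then draw $v\sim\nu_{F,c}$. The mean $y(s)=\E v$ runs from $y_t$ to $y_{t+1}$. With $X=\zeta_t(c)$, on $B(c)$ we have
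\[
|f|\le2X+\ln_+\frac1X,\qquad \zeta_t\,\phi'(\zeta_t)=\max\{1,\zeta_t/32\}\le1+X .
\]
The first bound is Lebesgue integrable over $\cC$, and $Z_F$ is bounded uniformly in $s$. We may therefore differentiate under the integral:
\[
y_i'(s)=\E\big[\Cov(v_i,f\mid c)\big]+\frac1b\Cov\big(\E[v_i\mid c],\E[f\mid c]\big).
\]
Lemma~\ref{lem:cov}, the bound $v_i\le2c_i$ and Cauchy--Schwarz yield
\[
|y_i'(s)|\le\frac{\order(1)}b\sqrt{\E c_i^2}\,\sqrt{1+\E X^2+\E\ln_+^2(1/X)} .
\]
By (F3), $\E c_i^2\le2(\E c_i)^2\le2y_i(s)^2$. As long as $\frac12y_t\le y(s)\le2y_t$, we have $\zeta_t(y(s))\in[\frac12,2]$, and hence $\E X\in[\frac14,2]$. The functions $x^2$ and $\ln_+^2(1/x)$ are convex, so (F3) bounds the last square root by an absolute constant. Thus $|(\ln y_i)'(s)|\le K/b$ for all $i$ and an absolute $K\ge6$, as long as $y(s)$ stays in this range. When $b\ge2K$ we have $K/b<\ln2$, so it never leaves the range.
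\end{proof}

\section{Conclusions and Open Problems}

A speed limit $\eps$ raises the minimax regret of online portfolio selection by $\Theta(\frac N\eps\ln^2M)$. In particular, stability alone does not force the product $(N/\eps)\ln T$ that barrier methods pay. Two questions remain. The first is whether a price bounded in $T$ can be achieved in polynomial time. The obstacle in our method is the distribution $Q_t$, which has no log-concave structure. The second is whether the constant $\frac{N-1}2$ in Theorem~\ref{thm:lower} is exact for $N\ge3$, as it is for $N=2$.

\appendix
\section{Discussion of Other Priors}

One might hope to obtain Theorem~\ref{thm:main} from Cover's algorithm with a well-chosen prior. This fails even for two assets and a prior that depends on $T$ and $\eps$.

\begin{proposition}\label{prop:prior}
Let $N=2$ and $\eps\le\frac18$. If the Universal Portfolio with some prior is $\eps$-stable, then its worst-case regret is at least $\frac1{8\eps}\ln(1+4\eps T)$.
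\end{proposition}
\begin{proof}
Let a horse with initial weight at least $\frac12$ lose every round. Let $p_t$ and $\sigma_t^2$ be the posterior mean and variance of its weight. We may assume $0<p_t<1$, since otherwise the worst-case regret is infinite. A win would move $p_t$ to $p_t+\sigma_t^2/p_t$, and a loss moves it to $p_t-\sigma_t^2/(1-p_t)$. Stability under both outcomes forces $\sigma_t^2\le2\eps\min\{p_t,1-p_t\}^2$. Hence $p_{t+1}\ge p_t-4\eps p_t^2$, and so $1/p_{t+1}\le1/p_t+8\eps$. The regret is at least
\[
\sum_{t=1}^Tp_t\ge\sum_{t=0}^{T-1}\frac1{2+8\eps t}\ge\frac1{8\eps}\ln(1+4\eps T).\qedhere
\]
\end{proof}

\section{Omitted Proof for Two Assets}\label{app:two}

Let $N=2$ and $\ell=\ln M$. All asymptotics are as $M\to\infty$, which forces $\eps\to0$ and $\eps T\to\infty$. We give a $(1+o(1))\eps$-stable algorithm with regret at most $\rho+(\frac12+o(1))\ell^2/\eps$. Running it with $(1-o(1))\eps$ in place of $\eps$ proves the last claim of Theorem~\ref{thm:main}. The idea is to give each box a learning rate inversely proportional to the largest gain it could have.

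Use the local portfolios on $\cG$ with $b=\ell/\eps$. By Lemma~\ref{lem:local} they are $o(\eps)$-stable. For $D>0$ define
\[
\theta(D)=\sqrt{2\eps D},\qquad\omega(D)=-\frac d{dD}e^{-\theta(D)}=\frac{\eps\,e^{-\theta(D)}}{\theta(D)} .
\]
Start with $D_1(c)=\frac1{2\eps}\big((\ell+2\sqrt\ell)^2+\Psi(c)/M\big)$. In round $t$ play $x_t=\sum_cQ_t(c)v_t(c)$ with $Q_t(c)\propto\omega(D_t(c))$. Then set
\[
z_t(c)=\frac{\inner{v_t(c),r_t}}{\inner{x_t,r_t}},\qquad g_t(c)=\max\{\ln z_t(c),-2\},\qquad D_{t+1}(c)=D_t(c)-g_t(c).
\]

\emph{An invariant.} We claim that for large $M$, all $D_t(c)$ are positive and
\begin{equation}\label{eq:inv}
\sum_ce^{-\theta(D_t(c))}\le e^{-\sqrt\ell}.
\end{equation}
The larger coordinate of any $c\in\cG$ lies in $(\frac14,1)$. So for each integer $j\ge0$, only $\order(1)$ grid points have $\Psi(c)\in[j,j+1)$. Comparison with an integral shows that the sum at $t=1$ is $\order(M\ell e^{-\ell-2\sqrt\ell})\le e^{-\sqrt\ell}$.

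Assume \eqref{eq:inv} at time $t$. Fix $c$, and abbreviate $D=D_t(c)$, $\theta=\theta(D)$, $z=z_t(c)$ and $g=g_t(c)$. By \eqref{eq:inv}, $\theta\ge\sqrt\ell$ and $\sum_{c'}\omega(D_t(c'))\le\eps$. Hence $z\le1/Q_t(c)\le\theta e^\theta$, and $|g|\le(1+o(1))\theta$. It follows that $D-g>0$. Uniformly between $D$ and $D-g$, the function $\theta(\cdot)$ equals $(1+o(1))\theta$, and
\begin{equation}\label{eq:rate}
0\le-(\ln\omega)'=(1+o(1))\frac\eps\theta\le\delta:=\frac{2\eps}{\sqrt\ell}\le\frac12 .
\end{equation}
For either sign of $g$, this and \eqref{eq:clip} with $\eta=\frac12$ give
\[
e^{-\theta(D-g)}-e^{-\theta(D)}=\int_0^g\omega(D-s)\,ds\le2\omega(D)(e^{g/2}-1)\le\omega(D)(z-1).
\]
The right side sums to zero over $c$, which proves \eqref{eq:inv} at time $t+1$.

\emph{Stability.} By \eqref{eq:rate} and the bound on $|g|$, each $\ln\omega(D_t(c))$ changes by at most $(1+o(1))\eps$. The normalizer of $Q_t$ changes by a factor between $e^{-2\delta}$ and $\E_{Q_t}(1+z_t)^\delta\le2^\delta$. Since $\delta=o(\eps)$, the algorithm is $(1+o(1))\eps$-stable.

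\emph{Regret.} Let $c\in\cG$ cover $u$. Since $D_{T+1}(c)>0$, we have $\sum_t\ln z_t(c)\le D_1(c)$. Lemma~\ref{lem:local}, \eqref{eq:leader} and $\Psi(c)\le\Psi(u)+2$ then give
\[
\max_v\Reg^x(v)\le\rho+\frac{(\ell+2\sqrt\ell)^2}{2\eps}+\Big(\frac1{\eps M}-1\Big)\frac{\Psi(u)}2+\order\Big(\frac\ell\eps\Big).
\]
The third term vanishes if $M=1/\eps$. Otherwise $\Psi(u)\le2M$ by \eqref{eq:leader}, and that term is at most $1/\eps$. \qed

\end{document}
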